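\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\OR}{\ensuremath{\mathsf{OR}}}
\newcommand{\MAX}{\ensuremath{\mathsf{MAX}}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\Ds}{D^{\star}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\title{Noisy Computing of the \OR{} and \MAX{} Functions\\ with Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every answer is flipped independently with probability $p$, computing the \OR{} of $n$ bits or the \MAX{} of $n$ numbers with vanishing error probability $\delta$ is known to take $(1\pm o(1))\,n\log(1/\delta)/\KL(p\|1-p)$ queries in expectation. We ask what happens without independence. For every stationary ergodic error process of rate $p\in(0,1/2)$, we show that both functions take
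\[
(1\pm o(1))\frac{n\log\frac1\delta}{\Ds}
\]
queries, where $\Ds$ is a divergence rate that we associate with the process. This holds for every vanishing $\delta$ if the process is finite-state, and for slowly vanishing $\delta$ in general. We prove that $\Ds\ge\KL(p\|1-p)$, with equality only for independent errors, so any dependence makes both problems strictly easier. For first-order Markov errors we find $\Ds$ in closed form. A single algorithm, which is told nothing about the noise, attains the bound for all these processes. It also achieves the optimal constant $\KL(p\|1-p)$ against arbitrary error patterns of density at most $p$ that are fixed in advance.
\end{abstract}

\section{Introduction}
An algorithm that learns its input through unreliable queries must pay for protection against wrong answers. In the standard model of \citet{feige}, each answer is flipped with probability $p<1/2$, independently of all the others. \citet{zhu} determined the cost of two basic tasks in this model: computing the \OR{} of $n$ bits from readings of the bits, and finding the \MAX{} of $n$ numbers from pairwise comparisons. For error probability $\delta=o(1)$, the optimal expected number of queries for either task is
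\begin{equation}\label{eq:iid}
(1\pm o(1))\frac{n\log\frac1\delta}{\KL(p\|1-p)}.
\end{equation}

The errors of a sensor, a link or a judge often come in bursts. This paper asks what becomes of \eqref{eq:iid} when the errors are dependent. One might expect dependence to be harmful. The algorithms behind \eqref{eq:iid} repeat a query until they are confident of its value, and a burst of errors makes them confident of the wrong value.

However, \OR{} and \MAX{} have a special feature. Almost all the work goes into confirming answers that are already expected: that a bit is zero, or that a number is smaller than a good pivot. Each such query also exposes the noise at the moment it is asked. If queries about different elements are interleaved, every element is examined with the surrounding noise, both past and future, known at no extra cost. We determine exactly how much this is worth.

\subsection{Main Contribution}
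We attach to every stationary noise process a number $\Ds$, its \emph{interleaving divergence}, and prove the following.
\begin{itemize}
\item For ergodic noise, \eqref{eq:iid} holds with $\Ds$ in place of $\KL(p\|1-p)$. The lower bound applies to algorithms that know the noise law, while the upper bound is attained by one algorithm that knows only $n$ and $\delta$. For finite-state noise, every $\delta=o(1)$ is covered. For general ergodic noise, the upper bound requires that $\delta$ not vanish too quickly, and some such restriction is necessary.
\item Among stationary ergodic processes with error rate $p$, the independent one is the unique worst case.
\item For first-order Markov noise, $\Ds$ has a closed form. For example, if $p=0.1$ and errors come in bursts of mean length $100/9$, then $\Ds\approx6.73$, while $\KL(p\|1-p)\approx1.76$. Repeating one query gathers divergence only at rate $0.067$.
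\item Formula \eqref{eq:iid} remains exact if an adversary chooses the error pattern in advance, subject only to a fraction at most $p$ of errors in each long prefix. Deterministic algorithms need exponentially many queries in that model.
\end{itemize}

The lower bound uses the same kind of hard inputs as \citet{zhu}, but the divergence no longer splits into a sum over queries. We replace that decomposition by a Wald-type inequality that needs only ergodicity.

The algorithm keeps the outline of their \MAX{} algorithm: find a pivot in a small sample, filter the other elements, and hold a tournament among the survivors. The filter is new. It mixes the real queries at random with \emph{decoys}, artificial queries whose value is known to be $1$. A real query of value $1$ is exchangeable with the decoys, which protects it from being discarded whatever the noise sequence is. The structure of the noise then determines only how fast the queries of value $0$ are discarded.

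\subsection{Related Work}
Following \citet{feige}, sharp constants have been found for sorting \citep{guxu}, for \OR{} and \MAX{} \citep{zhu}, and for threshold functions \citep{wang,glx}. General lower bounds appear in \citet{glx2}. All these results concern independent errors. \citet{feige} also discuss an adversary who sets the error probability of each query to any value up to $p$, but this excludes bursts, during which an error is more likely than not. \citet[Section 5]{xu} analyzes predecessor search with correlated errors under a sufficient condition on the source. We know of no earlier sharp result for \OR{} or \MAX{} under stationary noise with memory.

Controlled sensing gives exact asymptotics for a fixed number of hypotheses and a known observation model, either memoryless \citep{chernoff} or Markov \citep{nv}. Our evaluation of $\Ds$ for Markov noise is an average-reward calculation of the kind found in the latter paper. In our setting, however, the number of hypotheses grows, and the noise is unknown and may have infinite memory. Conditioning a symbol on both its past and its future, as in Theorem~\ref{thm:worst}, is the idea behind the erasure entropy of \citet{vw}.

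Errors limited to a fixed fraction of every prefix were studied by \citet{ad} and \citet{bk}. When the adversary sees the queries, a constant fraction of lies makes \MAX{} exponentially hard \citep{aigner}.

We borrow several tools. Random shuffling is a standard defense against errors fixed in advance, and \citet{sf} use randomly placed training symbols to communicate over an individual noise sequence. Our comparison of a score with the scores of exchangeable decoys is a conformal e-value \citep{vovk}. We adapt to the noise with the label-efficient exponential weights of \citet{cls}.

\subsection{Paper Organization and Notation}
Section~\ref{sec:problem} gives the model and the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, treating the two functions together. Section~\ref{sec:eval} evaluates $\Ds$, and Section~\ref{sec:ext} treats arbitrary error patterns.

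Notation: Logarithms are natural, $[k]=\{1,\dots,k\}$, $z_i^j=(z_i,\dots,z_j)$ and $z^j=z_1^j$. The complement of a bit $b$ is $\bar b$, and $\one_A$ is the indicator vector of a set $A$. For numbers $a,b$, we write $\KL(a\|b)$ for the divergence between the corresponding Bernoulli laws, and
\[
\Delta(a)=\KL(a\|1-a)=(1-2a)\log\frac{1-a}{a},\qquad \Delta(0)=\Delta(1)=\infty.
\]
Asymptotic statements refer to $n\to\infty$ and $\delta=\delta(n)\to0$, with the noise law fixed. Throughout,
\[
L=\log(1/\delta),\qquad m_0=\lceil\sqrt n\,L\rceil .
\]

\section{Problem Formulation and Main Results}\label{sec:problem}
\subsection{Noisy \OR{} and \MAX{} Problems}
In the \OR{} problem, the input is $\mathbf x\in\{0,1\}^n$, a query names an index $i$, and its \emph{value} is $x_i$. The output should be $x_1\vee\dots\vee x_n$. In the \MAX{} problem, the input is $\mathbf x\in\mathbb R^n$, a query names a pair $(i,j)$, and its value is $\one\{x_i<x_j\}$. The output should be the index of a largest entry.

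In both problems, the answer to the $t$th query is its value plus $Z_t$ modulo $2$. Algorithms may be adaptive and randomized, and the number $M$ of queries may be random. The noise $\mathbf Z=(Z_1,Z_2,\dots)$ is independent of the algorithm's coins and is not affected by the queries. The error probability and $\E[M]$ are both measured on the worst input.

Unless stated otherwise, $\mathbf Z$ is stationary and ergodic, with $\P(Z_1=1)=p\in(0,1/2)$. It is \emph{finite-state} if $Z_t$ is a function of the current state of a stationary irreducible finite Markov chain. This class includes ergodic Markov noise of any order, and hidden Markov noise such as the Gilbert--Elliott model.

We call $\delta(n)\to0$ \emph{admissible} for $\mathbf Z$ if, for every $k$, every $y\in\{0,1\}^k$ and every $\epsilon>0$,
\begin{equation}\label{eq:adm}
\P\left(\exists\,t\ge m_0:\ \Big|\frac1t\sum_{i=1}^t\one\{Z_i^{i+k-1}=y\}-\P(Z^k=y)\Big|>\epsilon\right)=o(\delta^2).
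\end{equation}
For finite-state noise, every vanishing $\delta$ is admissible: by Lemma~\ref{lem:conc}, the left side is $O(\delta^{c\sqrt n})$ for some $c>0$. For general ergodic noise, the left side with $\sqrt n$ in place of $m_0$ tends to zero by the ergodic theorem. Diagonalizing over $y$ and rational $\epsilon$ gives a sequence $\delta_0(n)\to0$ such that every vanishing $\delta\ge\delta_0$ is admissible.

\subsection{The Interleaving Divergence}
A \emph{schedule} of length $k$ is a map $\sigma$ from binary words of length less than $k$ to a set of labels. Each label stands for a query. After the answers $y^{t-1}$, the schedule asks the query with label $\sigma(y^{t-1})$.

If all labels have value $0$, the answers equal the noise word $z\in\{0,1\}^k$. If label $j$ alone has value $1$, the answers form the word $y=\phi_j(z)$ given recursively by
\[
y_t=z_t\oplus\one\{\sigma(y^{t-1})=j\}.
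\]
Let $P$ be the law of $Z^k$ and $P_j$ the law of $\phi_j(Z^k)$. We define
\begin{equation}\label{eq:def}
V_k=\max_{\sigma}\sum_j\KL(P\|P_j),\qquad \Ds=\sup_{k\ge1}\frac{V_k}{k}.
\end{equation}
Since $V_1=\Delta(p)$, we have $\Ds\in(0,\infty]$.

Let $\Pi(y)$ be the partition of $[k]$ into the sets of times at which $\sigma$ uses the same label when the answers are $y$. The map $\phi_j$ is a bijection, and its inverse flips $y$ at the times when label $j$ is used. Hence
\begin{equation}\label{eq:part}
\sum_j\KL(P\|P_j)=\E\sum_{A\in\Pi(Z^k)}\log\frac{P(Z^k)}{P(Z^k\oplus\one_A)}.
\end{equation}
Renaming the labels in order of first use does not change $\Pi$. Thus $V_k$ is the same whether we allow arbitrary label sets or only the set $[k]$.

\subsection{Main Results}
The first two theorems determine the query complexity of both functions.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the noise be stationary and ergodic with $\Ds<\infty$, and let $\delta=o(1)$. Every algorithm that computes \OR{} or \MAX{} with error probability at most $\delta$ satisfies, on some input,
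\[
\E[M]\ge(1-o(1))\frac{n\log\frac1\delta}{\Ds}.
\]
\end{theorem}

\begin{theorem}[Universal upper bound]\label{thm:upper}
For each of \OR{} and \MAX{}, there is an algorithm (Algorithm~\ref{alg:main}) that depends only on $n$ and $\delta$ and has the following property. For every stationary ergodic noise and every admissible $\delta$, its error probability is at most $\delta$ for all large $n$, and on every input
\[
\E[M]\le(1+o(1))\frac{n\log\frac1\delta}{\Ds}.
\]
If $\Ds=\infty$, the bound reads $\E[M]=o(n\log\frac1\delta)$.
\end{theorem}

The next two theorems describe the constant. In the first, the noise is extended to a stationary process indexed by $\mathbb Z$.

\begin{theorem}[Independent errors are the worst]\label{thm:worst}
Let $\pi=\P(Z_0=1\mid Z_t,\ t\ne0)$. Then
\[
\Ds\ge\E[\Delta(\pi)]\ge\KL(p\|1-p).
\]
Moreover, $\Ds=\KL(p\|1-p)$ if and only if the noise is i.i.d.
\end{theorem}

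\begin{theorem}[Markov errors]\label{thm:markov}
Let $\mathbf Z$ be a stationary Markov chain that moves from $0$ to $1$ with probability $\alpha$ and from $1$ to $0$ with probability $\beta$, where $0<\alpha<\beta<1$. Put $p=\frac{\alpha}{\alpha+\beta}$ and $J=\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}$. Then
\[
\Ds=(1-p)\Big(\KL(\alpha\|\beta)+\max\{0,(1-2\alpha)J\}\Big)
+p\Big(\KL(\beta\|\alpha)+\max\{0,(1-2\beta)J\}\Big).
\]
\end{theorem}

The last theorem makes no statistical assumption. For $p\in(0,1/2)$, let $\mathcal Z_p$ be the set of binary sequences $\mathbf z$ with $z_1+\dots+z_t\le pt$ for all $t\ge m_0$.

\begin{theorem}[Arbitrary error patterns]\label{thm:arb}
Let $\delta=o(1)$, and require error probability at most $\delta$ for every input and every fixed noise sequence in $\mathcal Z_p$. For both \OR{} and \MAX{}, the optimal worst-case expected number of queries is
\[
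(1\pm o(1))\frac{n\log\frac1\delta}{\KL(p\|1-p)},
\]
and Algorithm~\ref{alg:main} attains it.
\end{theorem}

\section{Lower Bound}\label{sec:lower}
Both bounds rely on a variational form of $\Ds$. A \emph{design} $\theta$ of length $k$ consists of a schedule $\sigma$ of length $k$ with labels in $[k]$, together with \emph{score} functions $s_1,\dots,s_k$ from $\{0,1\}^k$ to the positive rationals. Put
\[
h_\theta(z)=\frac1k\sum_{j=1}^k\Big(\log s_j(z)+1-s_j(\phi_j(z))\Big),
\qquad
H_\theta(t)=\sum_{i=1}^t h_\theta(Z_i^{i+k-1}).
\]
Applying Lemma~\ref{lem:var} to each term of \eqref{eq:def} gives
\begin{equation}\label{eq:var}
\Ds=\sup_\theta\E[h_\theta(Z^k)].
\end{equation}

The definition of $\Ds$ concerns schedules of fixed length. The next lemma shows that stopping at a well-chosen time does not help. The idea is that a stopped schedule can be continued at a nearly optimal rate, so any advantage gained before stopping would contradict the definition.

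\begin{lemma}\label{lem:wald}
Suppose $\Ds<\infty$. Consider a schedule of length $T$ and a stopping time $\tau\le T$ of its answers. Let $P^\tau$ and $P_j^\tau$ be the laws of the answers up to time $\tau$ under $P$ and $P_j$. Then
\[
\sum_j\KL(P^\tau\|P_j^\tau)\le\Ds\,\E_P[\tau]+o(T)
\]
as $T\to\infty$, uniformly over schedules and stopping times.
\end{lemma}

\begin{proof}
Fix a design $\theta$ of length $k$, and let $\mu=\E[h_\theta(Z^k)]$. For $c\in[k]$, build a new schedule of length $T$ as follows. Follow the given schedule up to time $\tau$. Then run the schedule of $\theta$ afresh on each block of $k$ steps that starts at a time
\[
t\in\{\tau+c,\ \tau+c+k,\ \tau+c+2k,\dots\},\qquad t\le T-k+1.
\]
The block that starts at $t$ uses new labels $(t,1),\dots,(t,k)$. All remaining steps use one further new label.

By data processing, each old label $j$ contributes at least $\KL(P^\tau\|P^\tau_j)$ to the total divergence of the new schedule. Let $I_t$ indicate that a block starts at time $t$. It is a function of the first $t-1$ answers, which do not depend on the value of label $(t,j)$. For that label, apply Lemma~\ref{lem:var} with the function equal to $s_j(y_t^{t+k-1})$ if $I_t=1$, and to $1$ otherwise. This shows that the labels $(t,1),\dots,(t,k)$ together contribute at least $k\,\E_P[I_t\,h_\theta(Z_t^{t+k-1})]$.

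Each $t$ with $\tau<t\le T-k+1$ starts a block for exactly one $c$. Averaging over $c$, we obtain
\[
T\Ds\ge V_T\ge\sum_j\KL(P^\tau\|P_j^\tau)+\E_P[H_\theta(T)-H_\theta(\tau)]-O(1),
\]
where the constant depends only on $\theta$. By the ergodic theorem and bounded convergence, $\E\max_{t\le T}|H_\theta(t)-\mu t|=o(T)$. Hence
\[
\sum_j\KL(P^\tau\|P_j^\tau)\le\mu\,\E_P[\tau]+(\Ds-\mu)T+o(T).
\]
By \eqref{eq:var}, $\mu\le\Ds$, and $\mu$ can be taken arbitrarily close to $\Ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose a base input and $N\ge n-1$ alternatives, each with a correct output different from that of the base input. For \OR{}, the base input is all zeros, and alternative $j\in[n]$ sets $x_j=1$. For \MAX{}, the base input is $(1,2,\dots,n)$, and alternative $j\in[n-1]$ raises $x_j$ to $n+1$.

Each query changes its value under at most one alternative. A reading of $x_j$ changes only under alternative $j$, and a comparison of distinct indices $i,i'$ changes only under alternative $\min\{i,i'\}$. Label each query by that alternative, or by $0$ if there is none, and subtract its base value from its answer. Once its coins are fixed, the algorithm is then a schedule with a stopping time. Its answers have law $P$ on the base input and $P_j$ on alternative $j$.

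Let $m$ be the expected number of queries on the base input. We may assume that $m\le nL/\Ds$. Fix $\epsilon>0$, and put $T=\lceil nL/(\epsilon\Ds)\rceil$ and $\tau=\min\{M,T\}$. Consider the event that the algorithm halts by time $T$ with the output that is correct for the base input. By Markov's inequality, this event has probability at least $1-\delta-\epsilon$ on the base input. It has probability at most $\delta$ on each alternative.

Apply Lemma~\ref{lem:dp} to the joint law of the coins and the first $\tau$ answers, and then apply Lemma~\ref{lem:wald} for each value of the coins. This gives
\[
N\big((1-\delta-\epsilon)L-\log2\big)\le\Ds m+o(T).
\]
Since $T=O(nL)$ and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Upper Bound}\label{sec:upper}
We derive Theorem~\ref{thm:upper} from a statement about individual noise sequences. For a design $\theta$ and $\mu>0$, let $\mathcal G(\theta,\mu)$ be the set of sequences $\mathbf z$ such that
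\begin{equation}\label{eq:good}
z_1+\dots+z_{m_0}<m_0/2
\qquad\text{and}\qquad
H_\theta(t)\ge\mu t\quad\text{for all }t\ge m_0,
\end{equation}
where $H_\theta$ is evaluated on $\mathbf z$.

\begin{theorem}\label{thm:ind}
Fix a design $\theta$ and $\mu>0$, and let $\delta=o(1)$. Uniformly over all inputs and all noise sequences in $\mathcal G(\theta,\mu)$, Algorithm~\ref{alg:main} errs with probability at most $\delta/2$ for large $n$, and satisfies $\E[M]\le(1+o(1))nL/\mu$. On any noise sequence, it makes at most $nL/\delta^2$ queries.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0<\mu<\Ds$. By \eqref{eq:var}, some design has $\E[h_\theta(Z^k)]>\mu$. Since $p<1/2$, condition \eqref{eq:adm} gives $\P(\mathbf Z\notin\mathcal G(\theta,\mu))=o(\delta^2)$. By Theorem~\ref{thm:ind}, the error probability is at most $\delta/2+o(\delta^2)$, and
\[
\E[M]\le(1+o(1))\frac{nL}{\mu}+o(\delta^2)\frac{nL}{\delta^2}.
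\]
The algorithm does not depend on $\theta$ or $\mu$, so we may let $\mu\uparrow\Ds$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:ind}. The input and a noise sequence $\mathbf z$ satisfying \eqref{eq:good} are fixed, so all probabilities refer to the algorithm's coins. We use the parameters
\[
K=\Big\lfloor\sqrt{\log\min\{n,L\}}\Big\rfloor,\qquad d=K^3K!,\qquad w=K^3d,\qquad F=w+d+K,
\]
and take $n$ large enough that $K\ge2$. Let $\Theta$ be the finite set of designs of length at most $K$ whose scores are ratios of two integers in $[K]$. Since $K\to\infty$, every fixed design eventually belongs to $\Theta$.

The symbol $C_K$ denotes quantities that depend only on $K$ and are at most $K^{O(K)}$. Examples are $F$ and $\log|\Theta|$. Our choice of $K$ ensures that
\begin{equation}\label{eq:CK}
C_K=o(\min\{\sqrt n,L\}).
\end{equation}

\subsection{Pilots and Decoys}
The algorithm begins by asking one fixed query $m_0$ times and taking the majority. By \eqref{eq:good}, this reveals the value of that query. For any query $u$ and bit $c$, we can simulate a query $u\oplus c$ by asking $u$ and adding $c$ to the answer. We therefore have a query of known value $0$, called a \emph{pilot}, and one of known value $1$, called a \emph{decoy}.

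Algorithm~\ref{alg:test} examines $w$ queries in exactly $F$ steps. For each query $u_i$ it returns a number $e_i$, and a large $e_i$ is evidence that $u_i$ has value $0$.

\begin{algorithm}[ht]
\caption{\textsc{DecoyTest}}\label{alg:test}
\textbf{Input}: Queries $u_1,\dots,u_w$, and a design $\theta=(\sigma,s_1,\dots,s_k)\in\Theta$.\\
\textbf{Output}: Positive numbers $e_1,\dots,e_w$.
\begin{algorithmic}[1]
\State Split the queries uniformly at random into classes $1,\dots,k$ of size $w/k$.
\State Add $d/k$ decoys to each class, and put each class in an independent uniformly random order.
\State Draw $c$ uniformly from $\{0,\dots,k-1\}$, and ask $c$ pilots.
\For{block $b=1:(w+d)/k$}
  \State Run $\sigma$, with label $j$ standing for the $b$th member of class $j$. Let $y$ be the $k$ answers.
  \State For each $j$, give the $b$th member of class $j$ the score $s_j(y)$.
\EndFor
\State Ask $K-c$ pilots.
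\State Let $S_i$ be the score of $u_i$, and $\bar S_i$ the average score of $u_i$ and the decoys in its class.
\State \Return $e_i=S_i/\bar S_i$ for $i\in[w]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Suppose that \textsc{DecoyTest} runs at times $t_0+1,\dots,t_0+F$. Then $|\log e_i|\le K$, and the following hold.
\begin{enumerate}
\item[(a)] If $u_i$ has value $1$, then $\E[e_i]=1$, whatever the values of the other queries.
\item[(b)] If all $w$ queries have value $0$, then $w\,\E[\log e_i]$ is a function $g_\theta$ of the word $z_{t_0+1}^{t_0+F}$ alone, and
\[
g_\theta(z_{t_0+1}^{t_0+F})\ge H_\theta(t_0+F)-H_\theta(t_0)-5F/K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Scores lie in $[1/K,K]$, so $|\log e_i|\le2\log K\le K$.

For (a), condition on all random choices except the assignment of $u_i$ and the decoys of its class to the $d/k+1$ blocks that they jointly occupy. These queries all have value $1$, so the answers in every block are now determined. Hence so are the scores attached to these blocks and their average $\bar S_i$. The block of $u_i$ is uniform among them, so the conditional mean of $S_i$ is $\bar S_i$.

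For (b), the first claim holds by symmetry. For the inequality, we use
\[
\log e_i\ge\log S_i+1-\bar S_i.
\]
The class $j$ of $u_i$ is uniform on $[k]$. Given $j$, consider $u_i$ or any one decoy of that class. The starting time $t$ of its block is uniform on $\{t_0+1,\dots,t_0+w+d\}$. Given $j$ and $t$, each other label of the block stands for a decoy with probability $d/(w+d)\le K^{-3}$. So with probability at least $1-K^{-2}$, all the other labels have value $0$. In that case the score is $s_j(z_t^{t+k-1})$ for $u_i$, and $s_j(\phi_j(z_t^{t+k-1}))$ for a decoy.

The exceptional event changes $\E[\log S_i]$ by at most $1/K$, and it changes the mean score of a decoy by at most $1/K$. Also, $\bar S_i$ exceeds the average decoy score by at most $Kk/d\le1/K$. Therefore
\[
\E[\log e_i]\ge\frac{H_\theta(t_0+w+d)-H_\theta(t_0)}{w+d}-\frac3K.
\]
Multiplying by $w$ and using $|h_\theta|\le2K$, we get
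\[
g_\theta(z_{t_0+1}^{t_0+F})\ge H_\theta(t_0+F)-H_\theta(t_0)-2Kd-2K^2-3w/K.
\]
Each of $2Kd$ and $2K^2$ is at most $w/K$, which proves (b).
\end{proof}

\subsection{Learning the Design}
After the first $m_0$ steps, time is divided into \emph{frames} of $F$ steps. The algorithm gives up, with an arbitrary output, if its next frame would take the number of queries above $nL/\delta^2$. Let $R$ be the number of frames that it uses. Then $R$ is bounded and $M=m_0+RF$.

Write $g_{\theta,r}$ for $g_\theta$ evaluated on the noise in frame $r$, so that $|g_{\theta,r}|\le KF$. Let $\xi_1,\xi_2,\dots$ be independent $\mathsf{Bern}(1/K)$ coins. With $\lambda=1/(K^3F)$, define a distribution $q_r$ on $\Theta$ and a number $\gamma_r$ by
\[
q_r(\theta)\propto\exp\Big(\lambda\sum_{i<r}\xi_i\,g_{\theta,i}\Big),
\qquad
\gamma_r=\Big(1-\frac1K\Big)\sum_{\theta\in\Theta}q_r(\theta)\,g_{\theta,r}.
\]
To \emph{run frame $r$} on given queries $u_1,\dots,u_w$, the algorithm tosses $\xi_r$ and acts as follows.
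\begin{itemize}
\item If $\xi_r=0$, it draws $\theta$ from $q_r$ and runs \textsc{DecoyTest}.
\item If $\xi_r=1$, it asks $F$ pilots and sets every $e_i=1$. This reveals the noise in the frame, and hence every $g_{\theta,r}$.
\end{itemize}
Thus the algorithm knows $q_r$ before the frame, and it knows $\hat\gamma_r=K\xi_r\gamma_r$ afterwards.

Let $\E_r$ denote expectation given everything that precedes the toss of $\xi_r$. Since $\mathbf z$ is fixed, $\gamma_r$ is a function of $\xi_1,\dots,\xi_{r-1}$. Together with Lemma~\ref{lem:test}, this gives
\begin{align}
\E_r[e_i]&=1 &&\text{if $u_i$ has value $1$},\label{eq:one}\\
\E_r[\log e_i]&=\gamma_r/w &&\text{if all $w$ queries have value $0$},\label{eq:zero}\\
\E_r[\hat\gamma_r]&=\gamma_r &&\text{always}.\label{eq:clock}
\end{align}
We regard $\gamma_r$, which may be negative, as the amount of evidence that frame $r$ supplies. The next lemma, proved in Appendix~\ref{app:helper}, bounds the total supply from below.

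\begin{lemma}\label{lem:supply}
If $\theta\in\Theta$ and $\mathbf z\in\mathcal G(\theta,\mu)$, then
\[
\E\sum_{r=1}^R\gamma_r\ge\Big(1-\frac1K\Big)\Big(\mu-\frac6K\Big)F\,\E[R]-C_Km_0.
\]
\end{lemma}

\subsection{Three Subroutines}
The \emph{cost} of a call to a subroutine is the expected sum of $\gamma_r$ over the frames that it uses. All statements below are conditional on the history at the start of the call. They remain valid if the algorithm gives up during the call, in which case the call returns nothing. All stopping times are bounded, so optional stopping applies. Each subroutine has an error parameter $\eta\le1/2$, and we write $\Lambda=\log(1/\eta)$.

The subroutine $\textsc{Check}(u,\eta)$ finds the value of one query. It keeps two products $E_0$ and $E_1$, both initially $1$. In each frame it draws a fair bit $c$, runs the frame on $u_1=u\oplus c$ and $w-1$ pilots, and multiplies $E_c$ by $e_1$. As soon as some $E_c\ge1/\eta$, it returns $c$.

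\begin{lemma}\label{lem:check}
\textsc{Check} returns a wrong value with probability at most $\eta$, and its cost is at most $C_K\Lambda$.
\end{lemma}

\begin{proof}
Let $v$ be the value of $u$. By \eqref{eq:one}, $E_{\bar v}$ is a nonnegative martingale, so Lemma~\ref{lem:ville} gives the error bound. By \eqref{eq:zero}, the increment of $\log E_v$ in frame $r$ has conditional mean $\gamma_r/(2w)$. Since $\log E_v$ never exceeds $\Lambda+K$, the cost is at most $2w(\Lambda+K)$.
\end{proof}

For indices $a\ne b$, let $u(a,b)$ be the reading of $x_b$ in the \OR{} problem, and the comparison $(a,b)$ in the \MAX{} problem. In both problems, value $1$ implies $x_b\ge x_a$, and value $0$ implies $x_b\le x_a$.

The subroutine $\textsc{Tournament}(\mathcal S,\eta)$ is the knockout tournament of \citet{feige} on a set $\mathcal S$ of indices. In round $i$ it pairs up the remaining indices, with a bye if their number is odd. From a pair $(a,b)$ it keeps $b$ if $\textsc{Check}(u(a,b),\eta2^{-i})=1$, and $a$ otherwise. It returns the last remaining index.

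\begin{lemma}\label{lem:tour}
\textsc{Tournament} returns an index whose entry is not largest in $\mathcal S$ with probability at most $\eta$. Its cost is at most $C_K|\mathcal S|\Lambda$.
\end{lemma}

\begin{proof}
In round $i$, consider the first remaining index with a largest entry. Unless the check on its pair errs, some index with a largest entry survives the round. The error probability is thus at most $\sum_i\eta2^{-i}\le\eta$. Round $i$ has at most $2^{1-i}|\mathcal S|$ pairs, each of cost at most $C_K(\Lambda+i)$. Summing over $i$ gives the cost bound.
\end{proof}

The subroutine $\textsc{Sieve}(u_1,\dots,u_w,\eta)$ does most of the work. It runs frames on its $w$ queries until the sum of $\hat\gamma_r$ over the call reaches $(1+1/K)w\Lambda$. It then discards each $u_i$ for which the sum of $\log e_i$ over the call is at least $\Lambda$, and returns the others.

\begin{lemma}\label{lem:sieve}
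\textsc{Sieve} discards any given query of value $1$ with probability at most $\eta$. Its cost is at most $(1+1/K)w\Lambda+C_K$. If all $w$ queries have value $0$, the expected number returned is at most $C_K\E[R']/\Lambda^2$, where $R'$ is the number of frames in the call.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:one} and Lemma~\ref{lem:ville}. By \eqref{eq:clock}, the cost equals the expected sum of $\hat\gamma_r$. This sum overshoots its threshold by at most $K^2F$, which proves the second claim.

Now suppose that all values are $0$. By \eqref{eq:zero} and \eqref{eq:clock}, the partial sums of $\log e_i-\hat\gamma_r/w$ form a martingale with increments bounded by $C_K$. Its final value $X$ therefore satisfies $\E[X^2]\le C_K\E[R']$. If $u_i$ is returned, then $X<-\Lambda/K$. Chebyshev's inequality and a sum over $i$ give the third claim.
\end{proof}

\subsection{The Proposed Algorithm}
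Algorithm~\ref{alg:main} combines the three subroutines. They share one sequence of frames, so the weights $q_r$ carry over from one call to the next. From now on, $\eta=\delta/12$ and $\Lambda=L+\log12$.

\begin{algorithm}[ht]
\caption{Universal algorithm for \OR{} and \MAX{}}\label{alg:main}
\textbf{Input}: Query access to $\mathbf x=(x_1,\dots,x_n)$, and the error probability $\delta$.\\
\textbf{Output}: Estimate of $\OR(\mathbf x)$ or $\MAX(\mathbf x)$. The algorithm gives up rather than exceed $nL/\delta^2$ queries.
\begin{algorithmic}[1]
\State Ask one fixed query $m_0$ times, and use the majority answer to define pilots and decoys.
\State Draw a uniformly random set $\mathcal S\subseteq[n]$ of size $\lceil\sqrt n\rceil$.
\State Set $a\gets\textsc{Tournament}(\mathcal S,\eta)$.\label{l:pivot}
\State (\OR{} only) If $\textsc{Check}(x_a,\eta)=1$, \Return $1$.\label{l:early}
\State Split the queries $u(a,b)$, $b\ne a$, into groups of $w$, filling the last group with pilots.
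\State Run \textsc{Sieve} on each group. Let $\mathcal T$ be the set of $b$ for which $u(a,b)$ is returned.\label{l:sieve}
\State Set $b\gets\textsc{Tournament}(\mathcal T\cup\{a\},\eta)$.\label{l:final}
\State \Return $b$ for \MAX{}, or $\textsc{Check}(x_b,\eta)$ for \OR{}.\label{l:out}
\end{algorithmic}
\end{algorithm}

\subsubsection{Error Analysis}
We first bound the errors that do not come from giving up.

\begin{lemma}\label{lem:error}
The probability that Algorithm~\ref{alg:main} returns a wrong output without giving up is at most $\delta/4$.
\end{lemma}

\begin{proof}
For \OR{} on the all-zero input, a wrong output requires a wrong check in Line~\ref{l:early} or Line~\ref{l:out}. This has probability at most $2\eta$.

In all other cases, Line~\ref{l:early} cannot return a wrong output. Fix an index $b^*$ of a largest entry. If $x_a<x_{b^*}$, then $u(a,b^*)$ has value $1$ and is discarded with probability at most $\eta$. Outside that event, $\mathcal T\cup\{a\}$ contains an index of a largest entry. Lines~\ref{l:final} and~\ref{l:out} each err with probability at most $\eta$. The total is at most $3\eta=\delta/4$.
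\end{proof}

\subsubsection{Query Analysis}
We now compare the total cost with the supply in Lemma~\ref{lem:supply}.

\begin{lemma}\label{lem:queries}
Under the assumptions of Theorem~\ref{thm:ind}, $\E[M]\le(1+o(1))nL/\mu$.
\end{lemma}

\begin{proof}
Let $N_1$ be the number of queries of value $1$ passed to \textsc{Sieve}. If Line~\ref{l:sieve} is not reached, set $N_1=0$ and $\mathcal T=\emptyset$. Unless Line~\ref{l:pivot} or Line~\ref{l:early} errs, $N_1$ is at most the number of entries that strictly exceed all entries of the sample. In a fixed decreasing ordering of the entries, the expected number that precede the first sampled one is $(n-|\mathcal S|)/(|\mathcal S|+1)\le\sqrt n$. Hence $\E[N_1]\le\sqrt n+2\eta n$.

At most $N_1$ groups contain a query of value $1$. Applying Lemma~\ref{lem:sieve} to the other groups, we find
\[
\E|\mathcal T|\le w(\sqrt n+2\eta n)+C_K\E[R]/\Lambda^2.
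\]

Lines~\ref{l:pivot}, \ref{l:early} and~\ref{l:out} together cost at most $C_K\sqrt n\Lambda$. Line~\ref{l:sieve} makes at most $n/w+1$ calls, so it costs at most $(1+1/K)n\Lambda+C_K(n+\Lambda)$. Line~\ref{l:final} costs at most $C_K(\E|\mathcal T|+1)\Lambda$. Adding these bounds and using \eqref{eq:CK} and $\delta L\to0$, we get
\begin{align*}
\E\sum_{r=1}^R\gamma_r
&\le\Big(1+\frac1K\Big)n\Lambda+C_K\Big(\sqrt n\Lambda+n+\delta n\Lambda+\frac{\E[R]}{\Lambda}\Big)\\
&=(1+o(1))nL+o(1)\,\E[R].
\end{align*}
For large $n$ we have $\theta\in\Theta$, so by Lemma~\ref{lem:supply} the left side is at least $(\mu-o(1))F\,\E[R]-o(nL)$. Since $\E[R]$ is finite, it follows that $F\,\E[R]\le(1+o(1))nL/\mu$. Finally, $M=m_0+RF$ and $m_0=o(nL)$.
\end{proof}

If the algorithm gives up, then $M>nL/\delta^2-F$. By Lemma~\ref{lem:queries} and Markov's inequality, this has probability $O(\delta^2)$, which is eventually below $\delta/4$. Together with Lemma~\ref{lem:error}, this proves Theorem~\ref{thm:ind}.

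\begin{remark}
Some restriction on $\delta$ is needed for general ergodic noise. Suppose that, on an event of probability at least $4\delta$, the first $m$ noise bits are independent fair coins. On this event the first $m$ answers carry no information. An algorithm with error at most $\delta$ can therefore halt by time $m$ on a part of the event of probability at most $2\delta$, and so $\E[M]\ge2\delta m$.

Now take the stationary noise that alternates between $\mathsf{Bern}(1/4)$ and $\mathsf{Bern}(1/2)$ stretches, whose lengths are i.i.d.\ with tail of order $m^{-5/4}$. It is ergodic, and the event above has probability of order $m^{-1/4}$. Thus $\E[M]=\Omega(\delta^{-3})$, which far exceeds $nL$ when $\delta=1/n$.
\end{remark}

\section{Evaluation of the Interleaving Divergence}\label{sec:eval}
\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The function $\Delta:[0,1]\to[0,\infty]$ is continuous. It is strictly convex on $(0,1)$, where $\Delta''(a)=a^{-2}(1-a)^{-2}$.

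Consider the schedule of length $k$ that uses label $t$ at time $t$. Flipping $Z_t$ leaves the other coordinates unchanged, so the chain rule gives
\[
\KL(P\|P_t)=\E\Big[\Delta\big(\P(Z_t=1\mid Z_i,\ i\in[k]\setminus\{t\})\big)\Big].
\]
Let $\pi_r=\P(Z_0=1\mid Z_i,\ 0<|i|\le r)$. By stationarity and Jensen's inequality, the right side is at least $\E[\Delta(\pi_r)]$ whenever $r<t\le k-r$. Thus, for $k>2r$,
\begin{equation}\label{eq:inter}
V_k\ge(k-2r)\,\E[\Delta(\pi_r)].
\end{equation}
Letting $k\to\infty$ gives $\Ds\ge\E[\Delta(\pi_r)]$. Since $\pi_r\to\pi$ almost surely, Fatou's lemma gives $\Ds\ge\E[\Delta(\pi)]$. By Jensen's inequality again, $\E[\Delta(\pi)]\ge\Delta(p)$.

If $\Ds=\Delta(p)$, strict convexity forces $\pi=p$ almost surely. Each $Z_t$ is then independent of all the others, so the noise is i.i.d. Conversely, for i.i.d.\ noise, the right side of \eqref{eq:part} equals $k\Delta(p)$ for every schedule.
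\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $Q$ be the transition matrix. In \eqref{eq:part}, factor each probability into an initial term and $k-1$ transitions. The initial terms contribute $\Delta(p)$.

The transition from time $t-1$ to time $t$ is affected only by the sets of $\Pi$ that contain one of these two times. Condition on $Z^{t-1}$, which determines both labels, and let $a=Z_{t-1}$. If the two labels agree, the expected contribution of this transition is
\[
\sum_bQ(a,b)\log\frac{Q(a,b)}{Q(\bar a,\bar b)}.
\]
This equals $\KL(\alpha\|\beta)$ for $a=0$ and $\KL(\beta\|\alpha)$ for $a=1$. If the labels differ, the expected contribution is
\[
\sum_bQ(a,b)\left(\log\frac{Q(a,b)}{Q(a,\bar b)}+\log\frac{Q(a,b)}{Q(\bar a,b)}\right).
\]
The second expression minus the first is
\[
\sum_bQ(a,b)\log\frac{Q(a,b)\,Q(\bar a,\bar b)}{Q(a,\bar b)\,Q(\bar a,b)}=\big(Q(a,a)-Q(a,\bar a)\big)J,
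\]
which is $(1-2\alpha)J$ for $a=0$ and $(1-2\beta)J$ for $a=1$.

A schedule can take the better of the two options at every step. Hence $V_k=\Delta(p)+(k-1)B$, where $B$ is the expression in the theorem. Taking $r=0$ and $k=2$ in \eqref{eq:inter} shows that $B\ge\Delta(p)$. Therefore $\sup_kV_k/k=B$.
\end{proof}

\begin{remark}
The proof identifies the best schedule. Suppose that $\alpha+\beta<1$, so that errors are positively correlated. If $\beta<1/2$, one should change the query at every step. If $\beta>1/2$, one should change it after an expected answer but repeat it after an unexpected one, and no fixed interleaving is optimal.

Repeating a single query gathers divergence at rate $(1-p)\KL(\alpha\|\beta)+p\KL(\beta\|\alpha)$. For $\alpha=\epsilon p$ and $\beta=\epsilon(1-p)$ with $\epsilon\to0$, this rate is $O(\epsilon)$, while $\Ds=(2+o(1))\log(1/\epsilon)$. Long bursts thus make repetition arbitrarily slow, yet make the leading constant for \OR{} and \MAX{} arbitrarily small. The example in the introduction has $\alpha=0.01$ and $\beta=0.09$.
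\end{remark}

\begin{remark}
In the Gilbert--Elliott model, the errors are independent given a hidden two-state chain $(U_t)$, with probabilities $p(U_t)\in(0,1)$. Given the hidden states, \eqref{eq:part} equals $\sum_t\Delta(p(U_t))$ for every schedule. Joint convexity of the divergence then gives $\Ds\le\E[\Delta(p(U_1))]<\infty$. We do not know a closed form for $\Ds$ in this model.
\end{remark}

\section{Extension to Arbitrary Error Patterns}\label{sec:ext}
Theorem~\ref{thm:ind} does not require the noise to be random. We now apply it to sequences of which only the error density is known.

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
For the upper bound, take the design of length $1$ with $s_1(0)=\rho$ and $s_1(1)=1/\rho$, where $\rho>1$ is rational. Then
\[
h_\theta(0)=\log\rho+1-\frac1\rho>0>-\log\rho+1-\rho=h_\theta(1).
\]
Put $\mu=(1-p)h_\theta(0)+p\,h_\theta(1)$. As $\rho\to(1-p)/p$, we have $\mu\to\Delta(p)>0$. Since $h_\theta(0)>h_\theta(1)$, we also have $\mathcal Z_p\subseteq\mathcal G(\theta,\mu)$. The upper bound now follows from Theorem~\ref{thm:ind}.

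For the lower bound, consider an algorithm with error at most $\delta$ and at most $m$ expected queries for every sequence in $\mathcal Z_p$. Stop it after $\lceil m/\delta\rceil$ queries, and run it on i.i.d.\ $\mathsf{Bern}(p')$ noise with $0<p'<p$. By Lemma~\ref{lem:conc}, this noise lies outside $\mathcal Z_p$ with probability $o(\delta^2)$. The stopped algorithm therefore has error at most $3\delta$, and it makes at most $(1+o(1))m+o(1)$ queries in expectation. By \eqref{eq:iid}, $m\ge(1-o(1))nL/\Delta(p')$. Letting $p'\uparrow p$ completes the proof.
\end{proof}

\begin{remark}
Randomization is essential here, for the reason behind the exponential bound of \citet{aigner}. Run a deterministic algorithm without errors on the base input of Section~\ref{sec:lower}. The same answers arise from alternative $j$ if the errors occur exactly when label $j$ is used. To exclude this possibility, there must be a time $t_j\le M$ by which label $j$ has been used $c_j>pt_j$ times.

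Number the alternatives so that $t_1\le\dots\le t_N$. Then $c_j>p(c_1+\dots+c_j)$, so these partial sums grow by a factor of at least $1/(1-p)$ at each step. Hence $M\ge(1-p)^{-(n-2)}$.
\end{remark}

\appendices
\section{Useful Lemmas}
The following facts are standard.

\begin{lemma}[Variational formula]\label{lem:var}
For distributions $P$ and $Q$ on a finite set,
\[
\KL(P\|Q)=\sup_s\big\{\E_P[\log s]+1-\E_Q[s]\big\},
\]
where $s$ ranges over functions with positive rational values. Both sides may be infinite.
\end{lemma}

\begin{proof}
Take the supremum of $P(y)\log s(y)-Q(y)s(y)$ separately for each $y$.
\end{proof}

\begin{lemma}[Data processing]\label{lem:dp}
Applying the same map to two distributions does not increase their divergence. In particular, for every event $\mathcal E$,
\[
\KL(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2.
\]
\end{lemma}

\begin{lemma}[Ville's inequality]\label{lem:ville}
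A nonnegative martingale that starts at $1$ ever reaches $1/\eta$ with probability at most $\eta$.
\end{lemma}

\begin{lemma}[Concentration for finite-state noise]\label{lem:conc}
Let $\mathbf Z$ be finite-state, $f:\{0,1\}^k\to\mathbb R$ and $\epsilon>0$. There are $C,c>0$ such that, for all $m\ge1$,
\[
\P\left(\exists\,t\ge m:\ \Big|\frac1t\sum_{i=1}^tf(Z_i^{i+k-1})-\E[f(Z^k)]\Big|>\epsilon\right)\le Ce^{-cm}.
\]
\end{lemma}

\begin{proof}
The possible $k$-tuples of consecutive hidden states form an irreducible finite chain, say with transition matrix $Q$. Viewing $f$ as a function on this chain, we can solve $f-\E f=v-Qv$ for $v$. The centered sum is then a martingale with bounded increments plus a bounded term. Apply the Azuma--Hoeffding inequality and sum over $t\ge m$.
\end{proof}

\section{Helper Lemma for Theorem~\ref{thm:ind}}\label{app:helper}
\begin{proof}[Proof of Lemma~\ref{lem:supply}]
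We follow the usual analysis of exponential weights. Put
\[
\bar g_r=\sum_{\theta'\in\Theta}q_r(\theta')\,g_{\theta',r},
\qquad
W_r=\sum_{\theta'\in\Theta}\exp\Big(\lambda\sum_{i\le r}\xi_i\,g_{\theta',i}\Big).
\]
We have $|\lambda g_{\theta',r}|\le\lambda KF\le1$ and $\lambda K^2F^2=F/K$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\log\frac{W_r}{W_{r-1}}\le\lambda\,\xi_r\Big(\bar g_r+\frac FK\Big).
\]
Sum this over $r\le R$. Since $W_0=|\Theta|$ and $W_R$ is at least its term for $\theta$, we obtain
\[
\sum_{r=1}^R\xi_r\,g_{\theta,r}\le\frac{\log|\Theta|}{\lambda}+\sum_{r=1}^R\xi_r\Big(\bar g_r+\frac FK\Big).
\]
The event $\{R\ge r\}$ and the numbers $g_{\theta,r}$ and $\bar g_r$ are determined before $\xi_r$ is tossed. Taking expectations and multiplying by $K$ therefore gives
\[
\E\sum_{r=1}^R\bar g_r\ge\E\sum_{r=1}^Rg_{\theta,r}-\frac FK\,\E[R]-C_K.
\]
By Lemma~\ref{lem:test}(b), condition \eqref{eq:good} and the bound $|h_\theta|\le2K$,
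\[
\sum_{r=1}^Rg_{\theta,r}\ge H_\theta(m_0+RF)-H_\theta(m_0)-\frac{5RF}K\ge\Big(\mu-\frac5K\Big)RF-2Km_0.
\]
The lemma follows from the last two displays and $\gamma_r=(1-1/K)\bar g_r$.
\end{proof}

\end{document}
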